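# A Short Proof of Sparsity and Asymptotic Normality for Design-Based Subagging in Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main limit theorem of Zhao, Amemiya and Hung (2018), in a corrected form. The theorem says that an average of penalized Gaussian process estimators, fitted on Latin hypercube block subsamples, is sparse and conditionally asymptotically normal. Instead of conditioning on the data, we fix the designs. Each subsample is then an ordinary Gaussian sample, and a comparison of two replicates recovers the conditional limit. No combinatorial central limit theorem or bootstrap theory is needed. We assume a fixed number of subsamples, dimension at least two, bounded regressors and covariance spectra, vanishing correlation between blocks, standard smoothness and identifiability, and a tuning parameter that dominates the subsample noise level. These hypotheses differ from the printed ones, which are contradictory. Two examples show that the theorem is false if only the contradictions are removed.

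**Keywords:** Block bootstrap, Gaussian process, Latin hypercube design, Penalized likelihood, Subagging

## 1 Introduction

Gaussian process (GP) regression is a basic tool for spatial data (Cressie 1993) and computer experiments (Santner et al. 2003). Its mean function can be selected by penalized likelihood (Fan and Li 2001, Chu et al. 2011), but the cost of the likelihood grows with the cube of the sample size. Zhao, Amemiya and Hung (2018), hereafter ZAH, reduce this cost by subagging (Bühlmann and Yu 2002). They fit the model on blocks chosen by a Latin hypercube design (LHD) and average the fits. He and Hung (2022) use design-based subsampling for prediction.

The main result of ZAH is their Theorem 2, on sparsity and asymptotic normality. The only proof we know is theirs, and it conditions on the data. It develops a limit theorem for the bootstrap mean from three lemmas and the Berry–Esseen bound of Loh (1996). Two more lemmas give a bootstrap uniform law of large numbers. A subsequence argument following Gonçalves and White (2004) and a theorem of Chu et al. (2011) complete the proof.

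In this paper, we condition on the designs and use three facts.

1. For a fixed design, the subsample likelihood is an exact Gaussian likelihood, so its score is a quadratic polynomial in Gaussian variables.
2. Two independent designs share a vanishing fraction of their blocks, so their scores are asymptotically independent.
3. If two replicates have independent and identically distributed limits, then the conditional law of one replicate, given the data, has that limit.

The only limit theorems needed are Chebyshev's inequality and the standard rules for weak convergence.

The third fact is due to Hoeffding (1952); see also Dümbgen and Del Conte-Zerial (2013) and Bücher and Kojadinovic (2019). The near independence of small subsamples is familiar from Politis and Romano (1994). Our likelihood calculations are of the kind used by Mardia and Marshall (1984) and Bachoc (2014), and the penalty is handled as in Fan and Li (2001) and Zou and Li (2008). The splitting of the covariance matrix by blocks comes from ZAH, and the LHD variance calculation is a crude form of those in McKay et al. (1979) and Stein (1987). Our contribution is to combine these ideas so that the bootstrap theory becomes unnecessary. Each step is proved below.

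We obtain the full conclusion of ZAH, but not under their list of assumptions. In the accepted manuscript, whose numbering we follow, that list cannot be satisfied. After the evident repairs, the theorem is false. We therefore strengthen it in two main ways. We impose uniform bounds on the regressors and covariance matrices, essentially those of the theorem of Chu et al. that ZAH invoke. We also state the tuning condition at the subsample size. Appendix A gives the complete comparison.

Sections 2 and 3 define the estimators, and Section 4 states the results. Section 5 contains the counterexamples and Section 6 a discussion. Assumptions and proofs are in the appendices.

## 2 Variable selection in Gaussian process models

Observations are taken at nonrandom points $x_1,\dots,x_n\in[0,l]^d$, where $l$ may grow with $n$. They follow
$$
y_t=u_t^T\beta+Z(x_t),\qquad t=1,\dots,n .
$$
The regressors $u_t\in\mathbb R^p$ are nonrandom, for example $u_t=x_t/l$, and form the rows of $X_n$. The centered Gaussian process $Z$ has covariance matrix $\Sigma_n(\gamma)=\sigma^2R_n(\theta)$ at these points, where $\gamma=(\theta,\sigma^2)$. The parameter $\phi=(\beta,\gamma)\in\Theta$ has fixed dimension and true value $\phi_0$. Write $\beta=(\beta_1,\beta_2)$, where $\beta_1$ contains the $s$ coefficients whose true values are nonzero. Individual coefficients are denoted by $\beta_j$, with true values $\beta_{0j}$.

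Up to a constant, the log-likelihood is
$$
\ell_n(\phi)=-\tfrac12\log|\Sigma_n(\gamma)|-\tfrac12(y_n-X_n\beta)^T\Sigma_n(\gamma)^{-1}(y_n-X_n\beta).
$$
The penalized maximum likelihood estimator (PMLE) $\hat\phi_n$ is any measurable maximizer over $\Theta$ of
$$
n^{-1}\ell_n(\phi)-\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad \lambda=\lambda_n. \tag{1}
$$
The main example is the SCAD penalty, given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a>2$.

The one-step sparse estimator (OSE) of Chu et al. (2011) starts from the unpenalized maximizer $(\tilde\beta,\tilde\gamma)$. It obtains $\hat\beta$ by maximizing
$$
n^{-1}\ell_n(\beta,\tilde\gamma)-\sum_jw_j|\beta_j|,\qquad w_j=p'_\lambda(|\tilde\beta_j|),
$$
and then obtains $\hat\gamma$ by maximizing $\ell_n(\hat\beta,\gamma)$. Both steps are taken within $\Theta$.

## 3 Variable selection for GP via subagging

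Partition $[0,l]^d$ into $m^d$ congruent blocks, indexed by $i\in\{0,\dots,m-1\}^d$. Independent uniform permutations $\pi_1,\dots,\pi_d$ of $\{0,\dots,m-1\}$ determine the LHD
$$
S=\{(\pi_1(j),\dots,\pi_d(j)):0\le j<m\}.
$$
For any set $S$ of blocks, the subscript $S$ denotes restriction to the $n_S$ observations in those blocks. Thus $\hat\phi_S$ maximizes (1) with $\ell_S/n_S$ in place of $\ell_n/n$. The subscript $i$ refers to one block and the subscript $n$ to the full data. An LHD contains on average
$$
N=n/m^{d-1}
$$
observations. For LHDs $S_1,\dots,S_K$ that are independent of each other and of the data, the subagging estimator is
$$
\hat\phi_N=\frac1K\sum_{k=1}^K\hat\phi_{S_k}.
$$

## 4 Theoretical properties

Throughout, $d\ge2$, $K$ is fixed, and $m\to\infty$ as $n\to\infty$. In particular, $N/n\to0$. The case $d=1$ must be excluded because the subsample is then the whole sample. Conditions (C.1)–(C.7) are listed in Appendix A.

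Let $P^*$ denote probability given the data. We write $V_n\Rightarrow^*\mathcal N(0,\Omega)$ if
$$
\sup_x|P^*(V_n\le x)-\Phi_\Omega(x)|\to0\quad\text{in probability},
$$
where $\Phi_\Omega$ is the distribution function of $\mathcal N(0,\Omega)$. If an event has probability tending to one, then so does its $P^*$-probability, in probability, by Markov's inequality.

**Theorem 1.** *Under (C.1)–(C.5), $\hat\phi_N-\hat\phi_n\to0$ in probability.*

Let $J$ be the limiting Fisher information per observation. Denote its principal submatrices for $\beta_1$ and $\gamma$ by $J(\beta_{10})$ and $J(\gamma_0)$. Put $G(\beta_{10})=\operatorname{diag}\{p''_\lambda(|\beta_{0j}|):j\le s\}$. The main result follows.

**Theorem 2.** *Under (C.1)–(C.7):*

*(i) Sparsity: $P(\hat\beta_{N,2}=0)\to1$.*

*(ii) Asymptotic normality:*
$$
\sqrt{KN}\,\{J(\beta_{10})+G(\beta_{10})\}(\hat\beta_{N,1}-\hat\beta_{n,1})\Rightarrow^*\mathcal N(0,J(\beta_{10})),
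$$
$$
\sqrt{KN}\,(\hat\gamma_N-\hat\gamma_n)\Rightarrow^*\mathcal N(0,J(\gamma_0)^{-1}).
$$
*The two limits hold jointly and are independent.*

The same proof covers the one-step estimator.

**Theorem 3.** *Under (C.1)–(C.7), if every fit is an OSE, then $P(\hat\beta_{N,2}=0)\to1$ and*
$$
\sqrt{KN}\,(\hat\beta_{N,1}-\hat\beta_{n,1},\ \hat\gamma_N-\hat\gamma_n)\Rightarrow^*\mathcal N\big(0,\operatorname{diag}\{J(\beta_{10})^{-1},J(\gamma_0)^{-1}\}\big).
$$

## 5 Two counterexamples

The examples below satisfy assumptions (A.1)–(A.15) of ZAH, repaired as described in Appendix A. They are not used in the proofs.

Both use the SCAD penalty, a box $\Theta$, and the known correlation function $\prod_j(1-|h_j|)_+$. Start from the points $\{\frac12,\frac32,\dots,l-\frac12\}^d$, for which $R_n=I$. Let $m$ and the integer $l/m$ both tend to infinity, so that $m=o(n^{1/d})$.

In both examples the blocks are independent and $R_n$ has bounded row sums. This gives (A.1)–(A.3). Multiplication by $R_n^{-1/2}$ produces a linear regression with independent $\mathcal N(0,\sigma_0^2)$ errors $\xi_t$ and regressors $\tilde u_t$, where $n^{-1}\sum\tilde u_t\tilde u_t^T$ has a positive definite limit. The log-likelihood terms and their second derivatives have Lipschitz constants at most $C(1+\xi_t^2+|\tilde u_t|^2)$. The normalized log-likelihood and its Hessian converge uniformly, and the limit has a unique, nondegenerate maximum at $\phi_0$. This gives (A.4)–(A.11). Finally, SCAD satisfies (A.12)–(A.15) when $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

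**Example 1 (sparsity fails).** Take $u_t=x_t/l$, $\beta_0=(1,0,\dots,0)$ and $\lambda=(nN)^{-1/4}$. Then (C.1)–(C.6) hold and $\sqrt n\lambda\to\infty$, but $\sqrt N\lambda\to0$.

SCAD is $\lambda$-Lipschitz, so $\nabla\ell_S/n_S=o(N^{-1/2})$ at an interior PMLE. Equation (6) and Step 3 of Appendix D therefore give $\sqrt{KN}(\hat\phi_N-\phi_0)\to\mathcal N(0,J^{-1})$. This law is nondegenerate, so $P(\hat\beta_{N,2}=0)\to0$.

**Example 2 (the normal limit has the wrong variance).** Take $K=p=1$, $\beta_0=1$ and $\lambda=N^{-1/4}$. Set $u_t=1$, except at two neighboring points of one block. Give these two points regressors $u$ and $-u$ and correlation $\rho$, with $2u^2/(1-\rho)=n$. One choice is $(u,\rho)=(\sqrt{n/2},0)$. Another is $(1,1-2/n)$, obtained by moving one point toward the other.

Then $X_n^TR_n^{-1}X_n=2n-2$, so $J(\beta_{10})=2/\sigma_0^2$. The subsample misses the exceptional block with probability tending to one. Both fits are consistent and SCAD is flat near $1$. Hence, with probability tending to one, $\hat\beta_N$ is a mean of $N$ independent observations and $\hat\beta_n$ is the generalized least squares estimator. It follows that
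$$
\sqrt N(\hat\beta_N-\hat\beta_n)\to\mathcal N(0,\sigma_0^2),
$$
whereas part (ii) would give variance $\sigma_0^2/2$. Of our conditions, the first choice violates only the bound on the regressors, and the second only the bound on $R_n^{-1}$.

## 6 Discussion

The Latin hypercube structure enters only through Lemma 2. Any way of selecting blocks that satisfies that lemma has the same first-order limit. The proof also shows that the subagging error has order $(KN)^{-1/2}$, while the full-data error has order $n^{-1/2}$. For fixed $K$, the two estimators are therefore not equally accurate.

We do not treat growing $K$ or fixed-domain asymptotics, and we do not claim that our conditions are the weakest possible. Condition (C.3), inherited from ZAH, is restrictive because it excludes nonvanishing correlation across block faces. It is used only in Lemma 1.

## Appendix A: Assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The constants $c,C>0$ do not depend on $n$, and the conditions are required for large $n$. For a nonrandom set $S$ of blocks, define
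$$
\mu_S(\phi)=\mathbb E\,\ell_S(\phi),\qquad U_S=\nabla\ell_S(\phi_0),\qquad \mathcal I_S=\operatorname{Var}(U_S)=-\mathbb E\,\nabla^2\ell_S(\phi_0).
$$
Let $E_n(\theta)$ be $R_n(\theta)$ with its within-block entries set to zero. Put $a_n=\max_{j\le s}|p_\lambda'(|\beta_{0j}|)|$ and $b_n=\max_{j\le s}|p''_\lambda(|\beta_{0j}|)|$.

**(C.1)** $\Theta$ is a compact subset of $\{\sigma^2>0\}$ with $\phi_0$ in its interior, and $1\le n_i\le Cn/m^d$ for every block.

**(C.2)** $\|X_i\|_F^2\le Cn_i$ for every block, and $\|R_n(\theta)^{-1}\|\le C$ on $\Theta$. In spectral norm, $R_n(\theta)$ and its first and second partial derivatives are bounded by $C$ and are $C$-Lipschitz on $\Theta$.

**(C.3)** $\sup_\theta\|E_n(\theta)\|\to0$.

**(C.4)** $\mathcal I_n/n\to J$, a positive definite matrix. For every $\epsilon>0$,
$$
\liminf_n\ \inf_{|\phi-\phi_0|\ge\epsilon}n^{-1}\{\mu_n(\phi_0)-\mu_n(\phi)\}>0 .
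$$

**(C.5)** $p_\lambda$ is continuous and nonnegative, $p_\lambda(0)=0$, and $p_\lambda(|\beta_{0j}|)\to0$ for each $j$.

**(C.6)** $\lambda\to0$, $a_n=O(n^{-1/2})$ and $b_n\to0$. The penalty is differentiable, from the right at $0$. Moreover, $p''_\lambda$ is $C$-Lipschitz on $(C\lambda,\infty)$, and $p'_\lambda\ge c\lambda$ on $[0,c\lambda]$.

**(C.7)** $\sqrt N\lambda\to\infty$.

SCAD satisfies (C.5) and (C.6) whenever $\lambda\to0$.

*Repairs to the printed assumptions.* ZAH require both $m\to\infty$ and $m=o(n^{-1/d})$; their Theorem 4 shows that $o(n^{1/d})$ is meant. Their (A.9) asks that a bounded matrix have an inverse tending to zero, and we read this as uniform nonsingularity. We read their smoothness conditions as conditions on the unpenalized likelihood, since $p_\lambda(|\cdot|)$ is not differentiable at zero.

The regressors also cannot be the unscaled coordinates. If $v$ is a column of coordinates and the blocks have equal size, the Cauchy–Schwarz inequality gives
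$$
\frac{v^T\Sigma_n^{-1}v}{n}\cdot\frac{\mathbf 1^T\Sigma_n\mathbf 1}{n}\ge\Big(\frac{\mathbf 1^Tv}{n}\Big)^2\ge\frac{l^2(m-1)^2}{4m^2}\to\infty .
$$
Their (A.2), (A.8) and (A.9) make both factors on the left bounded. We therefore allow general regressors, as Chu et al. (2011) do.

*Comparison with the repaired assumptions.*

- (C.1) is their (A.5), with the usual interior-point requirement and comparable block sizes.
- (C.2) strengthens their smoothness conditions. Apart from uniformity in $\theta$, its bounds follow from (A.2), (A.5) and (A.6) of Chu et al. Its Lipschitz requirement is the matrix counterpart of (A.11) of ZAH. Example 2 shows that the bounds cannot simply be omitted.
- (C.3) is their (A.3), with the largest eigenvalue understood in absolute value.
- (C.4) defines the matrix $J$ in their statement. It also makes explicit the identifiability assumed in their proof of Theorem 1.
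- (C.5) and (C.6) consist of basic properties of the penalty, their (A.12) and (A.13), $\lambda\to0$, and a uniform form of (A.15). The remark in Appendix D treats (A.15) as printed.
- (C.7) replaces $\sqrt n\lambda\to\infty$, which is insufficient by Example 1.

Their (A.1) and the condition $m=o(n^{1/d})$ are not used.

## Appendix B: Moments of LHD-based subsamples

A principal submatrix has no larger norm, and no smaller least eigenvalue, than the full symmetric matrix. Hence the bounds in (C.2) hold for every $\Sigma_S(\gamma)$ and for its block-diagonal part. Also $\|X_S\|^2\le Cn_S$. We use three matrix facts:

- $|\operatorname{tr}B|\le n_S\|B\|$ for a matrix $B$ of order $n_S$;
- $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$;
- $\big|\log|A|-\log|B|\big|\le Cn_S\|A-B\|$ for symmetric $A,B\ge cI$ of order $n_S$, by Weyl's inequality.

Matrices written without an argument are evaluated at $\gamma_0$. Let $e=y_n-X_n\beta_0$, let $\Sigma_{ST}=\operatorname{Cov}(e_S,e_T)$, and put $A_{S,q}=\Sigma_S^{-1}(\partial\Sigma_S/\partial\gamma_q)\Sigma_S^{-1}$. Then
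$$
-2\mu_S(\phi)=\log|\Sigma_S(\gamma)|+\operatorname{tr}\{\Sigma_S(\gamma)^{-1}\Sigma_S\}+(\beta-\beta_0)^TX_S^T\Sigma_S(\gamma)^{-1}X_S(\beta-\beta_0). \tag{2}
$$
In particular, $\mu_S/n_S$ is bounded and Lipschitz, uniformly in $S$ and $n$.

The $\beta$ and $\gamma_q$ components of the score $U_S$ are
$$
X_S^T\Sigma_S^{-1}e_S,\qquad \tfrac12\{e_S^TA_{S,q}e_S-\mathbb E(e_S^TA_{S,q}e_S)\}. \tag{3}
$$
Odd Gaussian moments vanish, so $\operatorname{Cov}(U_S,U_T)$ is block diagonal with respect to $(\beta,\gamma)$, and so is $J$. The $\beta$ block and the $(\gamma_q,\gamma_r)$ entry are
$$
X_S^T\Sigma_S^{-1}\Sigma_{ST}\Sigma_T^{-1}X_T,\qquad \tfrac12\operatorname{tr}(A_{S,q}\Sigma_{ST}A_{T,r}\Sigma_{TS}). \tag{4}
$$
In particular, $\|\mathcal I_i\|\le Cn_i$.

**Lemma 1.** *Under (C.1)–(C.3), uniformly over $\phi\in\Theta$ and all sets $S,T$ of blocks,*
$$
\mu_S(\phi)=\sum_{i\in S}\mu_i(\phi)+o(n_S),\qquad \operatorname{Cov}(U_S,U_T)=\sum_{i\in S\cap T}\mathcal I_i+o(n_S+n_T).
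$$

*Proof.* Put $F(\gamma)=\sigma^2E_n(\theta)$, so that $\epsilon_n=\sup\|F(\gamma)\|\to0$. The first derivatives of $F$ are uniformly Lipschitz. For every small $h>0$, Taylor's formula therefore gives
$$
\|\partial F(\gamma_0)/\partial\gamma_q\|\le2\epsilon_n/h+Ch.
$$
So these derivatives also tend to zero. By the three matrix facts, replacing $\Sigma_n(\cdot)$ by its block-diagonal part changes (2) by $o(n_S)$ and (4) by $o(n_S+n_T)$. After the replacement, (2) and (4) split into the stated sums. $\square$

**Lemma 2.** *Under (C.1)–(C.4), if $S$ and $T$ are independent LHDs, then*
$$
\Big|\frac{n_S}N-1\Big|+\sup_\Theta\Big|\frac{\mu_S}{n_S}-\frac{\mu_n}n\Big|+\Big\|\frac{\mathcal I_S}{n_S}-J\Big\|+\frac{\|\operatorname{Cov}(U_S,U_T)\|}N\to0 \tag{5}
$$
*in probability. The moments here are computed with $S$ and $T$ held fixed.*

*Proof.* Each row of an LHD is uniform on the $m^d$ blocks. Two distinct rows are distributed as two independent uniform blocks conditioned to differ in every coordinate. The conditioning event has probability at least $1-d/m$, so the joint law is within $d/m$ of independence in total variation. For a uniformly bounded array $(\alpha_i)$, the average $m^{-1}\sum_{i\in S}\alpha_i$ therefore has mean $m^{-d}\sum_i\alpha_i$ and variance $O(1/m)$.

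Apply this to $n_i$, $\mu_i(\phi)$ and the entries of $\mathcal I_i$, each divided by $n/m^d$. Lemma 1, used for $S$ and for the full data, then handles the first three terms of (5), the second at each fixed $\phi$. A finite net and the Lipschitz bound give the supremum.

By Lemma 1, the last term is at most $C|S\cap T|/m+o(1)$. Each block is selected with probability $m^{1-d}$, so $\mathbb E|S\cap T|/m=m^{1-d}\to0$. $\square$

**Fixing the designs.** Draw $2K$ independent LHDs $S_1,\dots,S_{2K}$. By Lemma 2, there are $\delta_n\to0$ such that, with probability tending to one, the left side of (5) is at most $\delta_n$ for every pair $(S_k,S_{k'})$ with $k\ne k'$. Call such a tuple *good*.

Suppose the probability of an event has the same limit along every nonrandom sequence of good tuples. Choosing the worst good tuple for each $n$ shows that the convergence is uniform over good tuples. Since the designs are independent of the data, the same limit holds for random designs.

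It therefore suffices to prove unconditional statements for a nonrandom sequence of good tuples. From now on, $S$ is a member of such a tuple or the full set of blocks. In either case,
$$
n_S\to\infty,\qquad \sup_\Theta|\mu_S/n_S-\mu_n/n|\to0,\qquad \mathcal I_S/n_S\to J .
$$
In particular, $U_S=O_P(n_S^{1/2})$. Write $L_S=\ell_S/n_S$.

## Appendix C: Proof of Theorem 1

**Lemma 3.** *Assume (C.1)–(C.4), let $\phi\in\Theta$ be a random sequence, and put $\Delta=\phi-\phi_0$.*

*(a) If $L_S(\phi)\ge L_S(\phi_0)-o_P(1)$, then $\Delta=o_P(1)$.*

*(b) If $\Delta=o_P(1)$, then $\nabla^2L_S(\phi)=-J+o_P(1)$ and*
$$
\nabla L_S(\phi)=U_S/n_S-\{J+o_P(1)\}\Delta, \tag{6}
$$
$$
L_S(\phi)-L_S(\phi_0)=\Delta^TU_S/n_S-\tfrac12\Delta^T\{J+o_P(1)\}\Delta. \tag{7}
$$

*Proof.* The function $L_S$ and each entry of its Hessian have the form
$$
f(\phi)+n_S^{-1/2}v(\phi)^Te_S+n_S^{-1}e_S^TB(\phi)e_S .
$$
By (C.2) and the three matrix facts, the nonrandom coefficients $f$, $v$ and $B$ are uniformly bounded and Lipschitz, in absolute value, Euclidean norm and spectral norm respectively. Such a function has variance $O(1/n_S)$ at each $\phi$. Its Lipschitz constant is at most $C(1+|e_S|^2/n_S)=O_P(1)$.

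Chebyshev's inequality on a finite net now gives $\sup_\Theta|L_S-\mu_n/n|=o_P(1)$. With (C.4), this proves (a).

Chebyshev's inequality also gives $\nabla^2L_S(\phi_0)=-J+o_P(1)$. The Lipschitz bound extends this uniformly to the segment from $\phi_0$ to $\phi$, and Taylor's formula proves (b). $\square$

*Proof of Theorem 1.* By the definition of the PMLE and (C.5),
$$
L_S(\hat\phi_S)\ge L_S(\phi_0)-\sum_jp_\lambda(|\beta_{0j}|)=L_S(\phi_0)-o(1).
$$
By Lemma 3(a), every subsample fit and the full-data fit converge to $\phi_0$. $\square$

## Appendix D: Proof of Theorem 2

Put $\eta=(\beta_1,\gamma)$ and $H=\operatorname{diag}\{J(\beta_{10}),J(\gamma_0)\}$, and let $U_{S,\eta}$ be the $\eta$ part of $U_S$. By (C.6), if $j\le s$ and $t\to|\beta_{0j}|$ in probability, then
$$
|p_\lambda'(t)|\le a_n+o_P(1)\,\big|t-|\beta_{0j}|\big|. \tag{8}
$$

**Step 1: the rate.** Let $\Delta=\hat\phi_S-\phi_0$, which is $o_P(1)$ by Appendix C. Compare the penalized objective at $\hat\phi_S$ and at $\phi_0$, and discard the nonnegative penalties for $j>s$. By (7) and (8),
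$$
0\le O_P(n_S^{-1/2}+a_n)|\Delta|-\tfrac12\Delta^TJ\Delta+o_P(|\Delta|^2).
$$
Hence $\Delta=O_P(n_S^{-1/2})$. For the full data, this gives
$$
\sqrt N(\hat\phi_n-\phi_0)=o_P(1). \tag{9}
$$

**Step 2: sparsity and linearization.** Let $S$ be a subsample. With probability tending to one, $\hat\phi_S$ is interior to $\Theta$. By Step 1, (6) and (C.7), both $\Delta$ and $\nabla L_S(\hat\phi_S)$ are $O_P(N^{-1/2})=o_P(\lambda)$.

If $j>s$ and $0<|\hat\beta_{S,j}|\le c\lambda$, stationarity requires
$$
|\partial L_S(\hat\phi_S)/\partial\beta_j|=p_\lambda'(|\hat\beta_{S,j}|)\ge c\lambda .
$$
This has probability tending to zero. Thus $P(\hat\beta_{S,2}=0)\to1$, and (i) follows because $K$ is fixed.

Stationarity in $\eta$, together with (8) and $a_n=o(N^{-1/2})$, gives $\nabla_\eta L_S(\hat\phi_S)=o_P(N^{-1/2})$. Substituting in (6), we obtain
$$
\sqrt N(\hat\eta_S-\eta_0)=H^{-1}N^{-1/2}U_{S,\eta}+o_P(1). \tag{10}
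$$

**Step 3: the scores are jointly normal in the limit.** Fix vectors $z_1,\dots,z_{2K}$ and let $W=N^{-1/2}\sum_kz_k^TU_{S_k}$. Since the tuple is good,
$$
\operatorname{Var}(W)\to\sum_kz_k^TJz_k .
$$
Write $e=\Sigma_n^{1/2}\xi$ with $\xi$ standard normal. By (3), $W$ is a centered quadratic polynomial in $\xi$. The matrix of its quadratic part is $N^{-1/2}\Sigma_n^{1/2}A\Sigma_n^{1/2}$, where $A$ is a fixed linear combination of the matrices $A_{S_k,q}$, padded with zeros. Its norm is therefore $O(N^{-1/2})$. After a rotation of $\xi$,
$$
W=\sum_j\{v_j\xi_j+\kappa_j(\xi_j^2-1)\},\qquad \max_j|\kappa_j|=O(N^{-1/2}),
$$
and $\operatorname{Var}(W)=\sum_j(v_j^2+2\kappa_j^2)$. For fixed real $t$ and large $n$,
$$
\log\mathbb Ee^{tW}=\sum_j\Big\{\frac{t^2v_j^2}{2(1-2t\kappa_j)}-\frac12\log(1-2t\kappa_j)-t\kappa_j\Big\}=\frac{t^2}2\operatorname{Var}(W)\{1+O(N^{-1/2})\}.
$$
By the continuity theorem for moment generating functions and the Cramér–Wold device, the vectors $N^{-1/2}U_{S_k}$ converge jointly to independent $\mathcal N(0,J)$ vectors.

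**Step 4: conditioning on the data.** Let $V=\sqrt{KN}(\hat\eta_N-\hat\eta_n)$, and let $V'$ be the same statistic built from $S_{K+1},\dots,S_{2K}$. By (9), (10) and Step 3, the pair $(V,V')$ converges to two independent $\mathcal N(0,H^{-1})$ vectors. By Appendix B, this also holds for random designs.

With random designs, $V$ and $V'$ are independent and identically distributed given the data. Writing $\Phi=\Phi_{H^{-1}}$, we obtain for each $x$
$$
\mathbb E\{P^*(V\le x)-\Phi(x)\}^2=P(V\le x,V'\le x)-2\Phi(x)P(V\le x)+\Phi(x)^2\to0 .
$$
Monotonicity and the continuity of $\Phi$ make the convergence in probability uniform in $x$. Hence $V\Rightarrow^*\mathcal N(0,H^{-1})$.

Finally, $\|G(\beta_{10})\|=b_n\to0$. The same calculation therefore applies after the $\beta_1$ parts of $V$ and $V'$ are multiplied by $J(\beta_{10})+G(\beta_{10})$. This proves (ii). $\square$

**Remark (local maximizers).** Drop the second part of (C.4), and weaken the lower bound in (C.6) to the printed (A.15),
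$$
\liminf_n\ \liminf_{t\downarrow0}\ p'_\lambda(t)/\lambda>0 .
$$
Theorem 2 then holds for suitable local maximizers, which is the formulation of Fan and Li (2001) and Chu et al. (2011).

To see this, maximize over $\{\beta_2=0,\ |\phi-\phi_0|\le N^{-1/4}\}$. The resulting estimator is consistent by construction. Step 1 applies and places it in the relative interior with probability tending to one, so (9) and (10) follow as before. The gradient of $L_S$ there is $o_P(\lambda)$, while $p_\lambda'\ge c\lambda$ on some interval $(0,t_n)$. With probability tending to one, setting $\beta_2$ to zero therefore does not decrease the objective at any sufficiently close point. The estimator is thus a local maximizer in $\Theta$. Steps 3 and 4 are unchanged.

## Appendix E: Proof of Theorem 3

It suffices to establish sparsity, (9) and (10) for the OSE, since Steps 3 and 4 then apply. Put $r=n_S^{-1/2}$. Appendix C and Step 1, with zero penalty, give $\tilde\phi-\phi_0=O_P(r)$. By (8), $|w_j|\le a_n+o_P(r)$ for $j\le s$. By (C.6) and (C.7), $w_j\ge c\lambda$ for $j>s$ with probability tending to one.

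The function $L_S(\cdot,\tilde\gamma)$ is quadratic. By Lemma 3(b), its Hessian converges to a negative definite matrix and its gradient at $\beta_0$ is $O_P(r)$. Comparison with $\beta_0$, as in Step 1, gives $\hat\beta-\beta_0=O_P(r)$.

With probability tending to one,
$$
L_S(\hat\beta,\hat\gamma)\ge L_S(\hat\beta,\gamma_0)=L_S(\phi_0)+o_P(1),
$$
so $\hat\gamma$ is consistent by Lemma 3(a). Since $J$ is block diagonal, stationarity in $\gamma$ and (6) give
$$
\hat\gamma-\gamma_0=J(\gamma_0)^{-1}U_{S,\gamma}/n_S+o_P(r).
$$
This proves (9) and the $\gamma$ part of (10).

For a subsample, (6) gives $\nabla_\beta L_S(\hat\beta,\tilde\gamma)=O_P(r)=o_P(\lambda)$. Stationarity then forces $\hat\beta_j=0$ for all $j>s$, with probability tending to one. For $j\le s$, the partial derivative equals $\pm w_j=o_P(N^{-1/2})$. Equation (6) and the block-diagonal form of $J$ now give the $\beta_1$ part of (10). $\square$
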